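\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{Denjoy Singular Mather Sets for Homogeneous Single-Input Control Systems in Dimension Four}}
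\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnard and Mendico attached Aubry--Mather sets to the abnormal flow of a
homogeneous single-input system in dimension three, where all minimal sets
are periodic orbits or equilibria. We show that in dimension four the radial
cost can select Cantor sets. For every irrational rotation number, some
member of an explicit family of cubic systems has a singular Mather set which
is a Denjoy minimal set. It is selected against infinitely many periodic
abnormal orbits, and it minimizes the radial exponent among all controlled
trajectories in an open cone containing them. For a drift of higher odd
degree $d$ and a bound $|u|\le\eta|v|^d$ we remove the cone: no trajectory
tends to the origin, the abnormal trajectories over a Denjoy set are bounded,
and every trajectory with periodic direction is unbounded. Conversely, in
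dimension four, a minimal set of nondegenerate, unsaturated abnormal arcs
which is optimal in this bounded sense has zero entropy and is either a
periodic orbit or transversally a Cantor set. In particular it is never a
torus.

\vspace{0.5em}
\noindent\textbf{Keywords.} Abnormal extremals; Aubry--Mather theory; Denjoy
minimal sets; ergodic control; homogeneous vector fields.

\vspace{0.25em}
\noindent\textbf{MSC 2020.} 49K15, 37J51, 37E45, 93C10.
\end{abstract}

% =================================================================
\section{Introduction}
% =================================================================

This paper concerns the control system
\begin{equation}\label{eq:system}
\dot v=H(v)+u\,b,\qquad v\in\R^4,\qquad u\in\R,
\end{equation}
where $H$ is a homogeneous polynomial field of degree $d$ and $b\neq0$ is
constant. Its \emph{abnormal arcs} are the singular extremals of the
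time-minimal problem on which the Hamiltonian vanishes \cite{BC}.

Let $K$ be a compact invariant set of a singular flow $Y$ and let $\ell$ be a
continuous cost. Bonnard and Mendico \cite{BM} call \emph{critical value} of
$(K,Y,\ell)$ the least average of $\ell$ over the invariant probability
measures on $K$. The minimizers are the \emph{Mather measures}, and the
closure of the union of their supports is the \emph{singular Mather set}.
They study these objects for cubic systems in $\R^3$. The flow then lives on
a $2$-sphere, so the Cantor sets of the classical theory \cite{AL,Mather82}
cannot appear. In \cite[Section~6]{BM} they propose to raise the dimension
and to admit as competitors the controlled trajectories near the abnormal
cone. They also ask for abnormal sets which minimize the radial exponent
under the bound $|u|\le\eta|v|^3$, at the threshold of asymptotic
controllability.

One could expect optimal abnormal sets to remain periodic in dimension four.
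Dividing by the dilations and by the direction $b$ leaves a variational
problem on $\Sph^2$. Minimizers of such problems do not cross, and a
recurrent orbit without crossings on a sphere is closed. Our aim is to show
that this expectation fails, and to bound the extent of the failure.

\subsection*{Main results}

With $[F,G]=DG\,F-DF\,G$, let $A=[b,H]$, $C=[A,b]$, $W=[A,H]$ and
\[
D=\det(b,A,H,C),\qquad D'=\det(b,A,H,W),\qquad E=\det(b,A,H,v).
\]
On $\{D\ne0\}$ the abnormal arcs are the trajectories of $X_s=H+u_sb$, where
$u_s=-D'/D$. On $\Sph^3$ we put $\rho=\langle X_s(v),v\rangle$ and
$\widehat X_s=X_s-\rho v$. In the clock $d\tau=|v|^{d-1}dt$ the
\emph{direction} $v/|v|$ of an abnormal arc follows $\widehat X_s$, and
$d\log|v|/d\tau=\rho$.

For $0<\eta\le\infty$, an \emph{$\eta$-trajectory} is a solution of
\eqref{eq:system} in $\R^4\setminus\{0\}$ with a locally bounded control
satisfying $|u|\le\eta|v|^d$. We parametrize it by $\tau$.

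\begin{definition}
Let $\Lambda\subset\Sph^3\cap\{D\ne0\}$ be compact and invariant under
$\widehat X_s$, let $U\subset\Sph^3$ be an open neighbourhood of $\Lambda$,
and let $\max_\Lambda|u_s|<\eta\le\infty$. We call $\Lambda$ \emph{optimal in
$(U,\eta)$} if there is a constant $C_0$ such that:
\begin{enumerate}[label=(O\arabic*)]
\item $\log|v(\tau_2)|-\log|v(\tau_1)|\ge-C_0$ for every $\eta$-trajectory on
an interval $[\tau_1,\tau_2]$ with direction in $U$;
\item $\log|v|$ has oscillation at most $C_0$ along every abnormal
trajectory over $\Lambda$.
\end{enumerate}
We call it \emph{strictly optimal} if moreover
\begin{enumerate}[label=(O\arabic*),start=3]
\item for every bounded $\eta$-trajectory on $[0,\infty)$ with direction in
$U$, the $\omega$-limit set of the direction contains $\Lambda$ or $-\Lambda$.
\end{enumerate}
\end{definition}

This is the threshold situation: the radial exponent
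$\liminf\tau^{-1}\log|v(\tau)|$ has minimum zero, attained over $\Lambda$.
A \emph{Denjoy set of rotation number $\alpha\notin\mathbb Q$} is a compact
invariant set with a global cross-section on which the return map is
conjugate to the restriction of a circle homeomorphism of rotation number
$\alpha$ to a minimal Cantor set.

Write $v=(w_1,w_2,x,z)$ and $r^2=w_1^2+w_2^2$, take $b=(0,0,0,1)$, and
consider the cubic fields
\begin{equation}\label{eq:H}
H(v)=\Bigl(\frac M2(z^2-x^2)-\lambda xw_2-cr^2\Bigr)v+
\begin{pmatrix}-r^2w_2\\ r^2w_1\\ M(r^2z+x^3+w_1^2x)\\0\end{pmatrix}.
\end{equation}

\begin{theoremA}[Denjoy Mather sets for a cubic drift, Section~\ref{sec:denjoy}]
There is $M>0$ such that, for every irrational $\alpha\in(0,1)$, one can
choose $\lambda,c\in\R$, an open set $U\subset\Sph^3\cap\{DE\ne0\}$ and a
Denjoy set $\Lambda\subset U$ of $\widehat X_s$, of rotation number $\alpha$,
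with the following properties for the field \eqref{eq:H}.
\begin{enumerate}
\item $U$ contains a compact invariant set $K\supset\Lambda$ with infinitely
many periodic orbits, whose return map has the full $2$-shift as a factor.
\item For every compact invariant $K'$ with $\Lambda\subset K'\subset U$, the
problem $(K',\widehat X_s,\rho)$ has critical value $0$ and a unique Mather
measure, and its singular Mather set is $\Lambda$.
\item $\Lambda$ is strictly optimal in $(U,\infty)$.
\end{enumerate}
\end{theoremA}

The state constraint can be removed at the price of a higher degree.

\begin{theoremB}[The full control problem, Section~\ref{sec:full}]
For every irrational $\alpha\in(0,1)$ there are a system \eqref{eq:system} of
some odd degree $d$, a number $\eta<\infty$, and a Denjoy set of
$\widehat X_s$ of rotation number $\alpha$ which lies in $\{DE\ne0\}$ and is
strictly optimal in $(\Sph^3,\eta)$. In particular no $\eta$-trajectory tends
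to the origin, bounded ones exist, and every one whose direction is periodic
or constant is unbounded.
\end{theoremB}

The examples cannot be replaced by tori or by chaotic minimal sets.

\begin{theoremC}[Restrictions, Section~\ref{sec:restrictions}]
For any system \eqref{eq:system}, let $\Lambda\subset\{DE\ne0\}$ be a compact
minimal set of $\widehat X_s$ which is optimal in some $(U,\eta)$.
\begin{enumerate}
\item The flow on $\Lambda$ has zero topological entropy. Either $\Lambda$ is
a periodic orbit, or it has a global cross-section which is a Cantor subset
of $\R$, with locally increasing return map.
\item If $d=3$, $\eta=\infty$, and the cone over $U$ meets each line parallel
to $b$ in an interval (possibly empty), then $\Lambda$ is a periodic orbit.
\end{enumerate}
\end{theoremC}

Part (ii) is what remains of the expectation above, and it indicates the
mechanism of the examples. Two families of abnormal arcs cross in $\Sph^2$,
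but in $\Sph^3$ one passes over the other, and competitors cannot switch
between them there. This overpass creates the cyclic order that the sphere
lacks. In Theorem~A the switch is excluded by the shape of $U$, and in
Theorem~B by the drift and the control bound.

In low dimension, periodic motions are known to suffice for planar
infinite-horizon problems \cite{AB} and for testing the stability of linear
switched systems in $\R^3$ \cite{BochiMorris}. The closest aperiodic example
we know is Morris's linear switched system in $\R^4$ \cite{Morris}, whose
most unstable switching laws are quasi-periodic. Here the input is scalar and
the optimal control is singular and never saturates, so that tori are ruled
out by Theorem~C.

Our tools are classical. The ordering of minimizers and the crossing
argument come from \cite{AL,Mather91}. The coding of solutions is in the
spirit of the anti-integrable limit \cite{BolotinMacKay}, with energy
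estimates of Modica--Mortola type \cite{MM}. Forcing an irrational optimal
frequency by varying a parameter is the method of Bousch and Mairesse
\cite{BouschMairesse} for matrix products.

\subsection*{Organization}

Section~\ref{sec:reduction} turns the abnormal flow into an Euler--Lagrange
flow. Sections~\ref{sec:denjoy}, \ref{sec:full} and \ref{sec:restrictions}
prove Theorems~A, B and C. Section~\ref{sec:perspectives} states what is left
open.

% =================================================================
\section{The singular reduction in dimension four}\label{sec:reduction}
% =================================================================

\subsection{Abnormal extremals and their variational form}

The adjoint covector of an abnormal arc annihilates $b$ and $H$.
Differentiating the switching function twice shows that it annihilates $A$
and $W+uC$, so $u=u_s$ where $D\ne0$. Conversely, for $u=u_s$ the brackets of
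$H+ub$ with $b,H,A$ lie in $\cD=\operatorname{span}(b,H,A)$. The adjoint
equation then preserves the annihilator of $\cD$, so the trajectories of
$X_s$ are abnormal.

An \emph{adapted chart} is a system of coordinates $(\theta,s,\zeta,r)$ on an
open cone such that $\theta,s,\zeta$ are homogeneous of degree zero, $r>0$ is
homogeneous of degree one, $b$ is a multiple of $\partial_\zeta$, and
$d\theta(H)>0$. We use $\theta$ as time and write a prime for $d/d\theta$.
The system becomes
\[
s'=\xi(\theta,s,\zeta),\qquad(\log r)'=l(\theta,s,\zeta),
\]
and $\zeta'$ is an invertible affine function of $u/|v|^d$, with coefficients
depending on $(\theta,s,\zeta)$. The next lemma is a standard description of
abnormal curves of rank two distributions; compare \cite{BH}.

\begin{lemma}\label{lem:chart}
In an adapted chart, $E\ne0$ if and only if $\partial_\zeta\xi\ne0$. Where
this holds, replace $\zeta$ by $\xi$ and write $l=\cL(\theta,s,\xi)$. Then
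$D\ne0$ if and only if $\cL_{\xi\xi}\ne0$, and in that case the abnormal arcs
are the solutions of the Euler--Lagrange equation of $\cL$.
\end{lemma}

\begin{proof}
We may multiply $b$ and $H$ by nonvanishing functions and add a multiple of
$b$ to $H$. This preserves $\cD$ and $\cD+\R C$, hence the zero sets of $E$
and $D$. It also preserves the line $\R X_s$, which is the only direction in
$\operatorname{span}(b,H)$ whose bracket with $A$ lies in $\cD$.

So take $b=\partial_\zeta$ and
$H=\partial_\theta+\xi\partial_s+l\,r\partial_r$. Since $v=r\partial_r$, the
function $E$ is a nonvanishing multiple of $\partial_\zeta\xi$. When
$\zeta=\xi$,
\[
A=\partial_s+\cL_\xi\,r\partial_r,\qquad C=-\cL_{\xi\xi}\,r\partial_r,\qquad
[H+ub,A]=\bigl((H+ub)\cL_\xi-\cL_s\bigr)r\partial_r ,
\]
which gives the other assertions.
\end{proof}

\subsection{The cubic model}

For \eqref{eq:H}, put $w_1+iw_2=re^{i\theta}$, $s=x/r$ and $\zeta=z/r$ on
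$\{r>0\}$. Then $\dot\theta=r^2$ and $s'=M(\zeta+g)$, where
$g=s^3+s\cos^2\theta$. Moreover $(\log r)'=\cL(\theta,s,s')$ with
\begin{equation}\label{eq:cL}
\cL(\theta,s,\xi)=\frac M2\Bigl(\Bigl(\frac\xi M-g\Bigr)^2-s^2\Bigr)
-\lambda s\sin\theta-c .
\end{equation}
Thus $DE\ne0$ on $\{r>0\}$, and $(\theta,s,\xi)\in\R/2\pi\Z\times\R^2$ are
global coordinates on $\Sph^3\cap\{r>0\}$.

Let $\beta=\cos^2\theta$ and define $a(\theta)\ge0$ by
\[
a^2=\frac{\sqrt{\beta^2+3}-2\beta}3=\frac{1-\beta^2}{\sqrt{\beta^2+3}+2\beta}.
\]
The function $a$ is even and $\pi$-periodic. It equals $|\sin\theta|$ times a
smooth positive function, and $a_0:=a(\pi/2)=3^{-1/4}$. From
$3a^4+4\beta a^2+\beta^2=1$ we get
\[
\tfrac12(g^2-s^2)=V-a^4(a^2+\beta),\qquad
V(\theta,s):=\tfrac12(s^2-a^2)^2(s^2+2a^2+2\beta)\ge\tfrac12(s^2-a^2)^2 .
\]
Also $gs'=(s^4/4+\beta s^2/2)'+s^2\sin\theta\cos\theta$. Hence, along any
path,
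\begin{equation}\label{eq:gauge}
\cL=L-c-c_M+\frac{d}{d\theta}\,\Xi(\theta,s),
\end{equation}
where $c_M$ is the mean of $Ma^4(a^2+\beta)$, the function $\Xi$ is smooth
and $2\pi$-periodic in $\theta$, and
\[
L=\frac{s'^2}{2M}+MV(\theta,s)-(s^2-a^2)\sin\theta\cos\theta-\lambda s\sin\theta .
\]
For fixed parameters, $L-s'^2/(2M)$ is bounded below. The Lagrangian $L$ is
invariant under $(\theta,s)\mapsto(\theta+\pi,-s)$. In
Sections~\ref{sec:denjoy} and \ref{sec:full}, a \emph{solution} is a solution
of its Euler--Lagrange equation, that is, an orbit of $\widehat X_s$.

% =================================================================
\section{Denjoy Mather sets for the cubic model}\label{sec:denjoy}
% =================================================================

\subsection{The action over half a turn}

Let $I=[-\pi/2,\pi/2]$. Let $h(p,q)=h_\lambda(p,q)$ be the minimum of
$\int_IL$ over the $H^1$ arcs from $p$ to $q$. Minimizers exist and are smooth
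solutions, and $h$ is continuous in $(p,q,\lambda)$. By symmetry, the least
action from $q$ to $p$ over $I+\pi$ is $h(-q,-p)$. We have
\begin{equation}\label{eq:twist}
h(p,q)+h(\tilde p,\tilde q)<h(p,\tilde q)+h(\tilde p,q)
\qquad\text{if }p<\tilde p,\ q<\tilde q .
\end{equation}
Indeed, minimizers for the two terms on the right cross, transversally by
uniqueness of solutions. Their minimum and maximum have the same total
action, but they have corners and so are not minimizers.

Set
\[
\delta(s)=\int_{a_0}^{|s|}(t^2-a_0^2)\sqrt{t^2+2a_0^2}\dd t\ \ge0,
\]
so that $(d\delta/ds)^2=2V(\pm\pi/2,s)$ for $s\neq0$. Fix
$0<\delta_0<\min(\delta(0),\delta(1))$ and let
$\bar\delta=\min(\delta,\delta_0)$. The set $J=\{\delta\le\delta_0\}$ consists
of a compact interval $J_+\subset(0,1)$ around $a_0$ and of $J_-=-J_+$. Let
$\kappa=\int_0^{\pi/2}a\sin\theta\dd\theta>0$.

\begin{lemma}\label{lem:asymptotics}
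As $M\to\infty$ and $\lambda\to0$, uniformly in $p,q$:
\begin{enumerate}
\item $h_\lambda(p,q)\ge\bar\delta(p)+\bar\delta(q)-o(1)$ on $\R^2$;
\item $h_\lambda(p,q)\le\delta(p)+\delta(q)+o(1)$ on $J^2$;
\item $h_\lambda(p,q)-h_0(p,q)=-\lambda\bigl(\kappa(\sgn q-\sgn p)+o(1)\bigr)$
on $J^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cE=\int_I\bigl(s'^2/(2M)+MV\bigr)$ be the \emph{energy}. Since
$|s^2-a^2|\le\sqrt{2V}$,
\[
\Bigl|\int_IL-\cE\Bigr|\le\mathrm{const}\cdot(M^{-1/2}+|\lambda|)(1+\cE).
\]
Arcs of bounded action therefore have bounded energy, and for arcs of bounded
energy the two quantities differ by $o(1)$.

(i) We may assume $h_\lambda(p,q)\le2\delta_0$, so that a minimizer $s$ has
bounded energy. Some $\theta_+\in[\pi/2-M^{-1/2},\pi/2]$ then satisfies
$V(\theta_+,s(\theta_+))=O(M^{-1/2})$, whence $\bar\delta(s(\theta_+))=o(1)$.
The energy density is at least $\sqrt{2V}\,|s'|$. For
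$\theta\in[\theta_+,\pi/2]$ and $s\in J$ we have
$\sqrt{2V}\ge|d\delta/ds|-o(1)$. Integrate over the part of the segment from
$s(\theta_+)$ to $q$ which lies in $J$. This shows that the energy spent on
$[\theta_+,\pi/2]$ \emph{while $s\in J$} is at least $\bar\delta(q)-o(1)$.
The other end of $I$ is treated in the same way.

(ii) Let $\gamma(t)$ solve $\dot\gamma=-(d\delta/ds)(\gamma)$ with
$\gamma(0)=q$. It tends to $a_0\sgn q$ exponentially, uniformly in $q\in J$,
and $\int_0^\infty\bigl(\dot\gamma^2/2+V(\pi/2,\gamma)\bigr)\dd t=\delta(q)$.
On $[0,\pi/2]$ take $s(\theta)=a(\theta)\gamma(t)/a_0$, with
$t=M(\pi/2-\theta)$. This arc joins $0$ to $q$, and its energy is
\[
\int_0^{M\pi/2}\Bigl[\frac1{2a_0^2}\Bigl(\frac{a'\gamma}M-a\dot\gamma\Bigr)^2
+V\Bigl(\theta,\frac{a\gamma}{a_0}\Bigr)\Bigr]\dd t .
\]
The term $a'\gamma/M$ has $L^2$ norm $O(M^{-1/2})$, and the potential is at
most a constant times $(\gamma^2-a_0^2)^2$. By the uniform exponential decay,
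the energy tends to $\delta(q)$ uniformly in $q$. Use the analogous arc on
$[-\pi/2,0]$.

(iii) Let $s_\lambda$ be a minimizer for $h_\lambda(p,q)$. By (ii) and the
proof of (i), it spends energy $o(1)$ while $s_\lambda\notin J$. Fix
$\theta_0>0$. For small $s_0>0$, the band $|s|\le s_0$ misses $J$, and $V$ has
a positive lower bound on it for $\theta_0\le|\theta|\le\pi/2$. Passing
between $|s|=s_0$ and $s=0$ at such times costs an energy bounded below
independently of $M$. Eventually, therefore, $s_\lambda$ has the sign of $q$
on $[\theta_0,\pi/2]$ and the sign of $p$ on $[-\pi/2,-\theta_0]$. Also
$|s_\lambda|\to a$ in $L^1$, because $\int_IV=O(1/M)$. As $\theta_0$ is
arbitrary,
\[
\int_Is_\lambda\sin\theta\dd\theta=\kappa(\sgn q-\sgn p)+o(1),
\]
and the same holds for a minimizer $s_*$ for $h_0(p,q)$. Finally,
\[
-\lambda\int_Is_\lambda\sin\theta\dd\theta\le h_\lambda(p,q)-h_0(p,q)
\le-\lambda\int_Is_*\sin\theta\dd\theta .\qedhere
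\]
\end{proof}

We now fix the constants. Let $\eps=\delta_0/7$. Choose $\lambda_0>0$ so
that, for $|\lambda|\le\lambda_0$ and all large $M$, the errors in (i) and
(ii) are at most $\eps$ and the error $o(1)$ in (iii) is at most $\kappa/2$.
Then fix such an $M$, so large that the errors in (i) and (ii) at $\lambda=0$
are at most $\kappa\lambda_0/2$. For $|\lambda|\le\lambda_0$ we obtain
\begin{equation}\label{eq:rough}
h(p,q)\ge\bar\delta(p)+\bar\delta(q)-\eps\ \text{ on }\R^2,\qquad
h(p,q)\le\delta(p)+\delta(q)+\eps\ \text{ on }J^2,
\end{equation}
and for $\lambda=\pm\lambda_0$,
\begin{equation}\label{eq:fine}
\bigl|h(p,q)-\delta(p)-\delta(q)+\lambda\kappa(\sgn q-\sgn p)\bigr|
\le\kappa\lambda_0\quad\text{on }J^2 .
\end{equation}

\subsection{Configurations and their rotation number}

To a path $s(\theta)$ we attach the values $p_n=s(2\pi n-\pi/2)$ and
$q_n=s(2\pi n+\pi/2)$. A \emph{configuration} is a sequence
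$(p_n,q_n)_{n\in\Z}$ in
\[
\cG=(J_-\times J_+)\cup(J_+\times J_-).
\]
Thus a change of sign is imposed over $I+2\pi n$, where the overpass will be,
while the other half-turns are free. The \emph{symbols} of a configuration
are $\sigma_n=\sgn q_n$. Its formal action is
$\sum_n\bigl(h(p_n,q_n)+h(-q_n,-p_{n+1})\bigr)$. It is \emph{stable} if the
action cannot be lowered by moving one entry within its component of $J$.

\begin{proposition}\label{prop:stable}
Let $|\lambda|\le\lambda_0$. The entries of a stable configuration are
interior to $J$. Consecutive entries are joined by unique minimizers, which
together form a solution. These solutions fill a compact invariant set $K$,
whose return map to $\{\theta=-\pi/2\}$ is conjugate to the shift on stable
configurations. Every symbol sequence occurs in $K$, and every periodic one
is realized by a periodic orbit.
\end{proposition}

\begin{proof}
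By \eqref{eq:rough}, moving an entry from $\partial J_\pm$ to $\pm a_0$ lowers
the action by at least $2\delta_0-4\eps>0$. So the entries are interior. The
concatenation of any two consecutive minimizers is then a local minimizer,
hence a smooth solution. Uniqueness for the Euler--Lagrange equation shows
that each of these minimizers is unique.

Stable configurations form a compact shift-invariant set. Minimizers with
endpoints in $J$ are bounded in $H^1$, hence in $C^2$ by the equation, and
they form a compact set in $C^1$. The map from a stable configuration to the
initial data of its solution is therefore continuous, and it is injective.

For a periodic symbol sequence, minimize the action per period over the
periodic configurations with these symbols. The minimizer is stable. All
other sequences are obtained as limits.
\end{proof}

As in \cite{CD}, define an operator on $C(J)$ by
\[
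T\chi(p')=\min_{(p,q)\in\cG}\bigl(\chi(p)+h(p,q)+h(-q,-p')\bigr).
\]
The map $\chi\mapsto T\chi-\min T\chi$ is continuous, with bounded and
equicontinuous range. Schauder's theorem gives $\chi\in C(J)$ and
$\bar c\in\R$ with $T\chi=\chi+\bar c$. Every configuration then has
nonnegative \emph{defects}
\[
e_n=h(p_n,q_n)+h(-q_n,-p_{n+1})+\chi(p_n)-\chi(p_{n+1})-\bar c .
\]
It is \emph{calibrated} if all its defects vanish. Such configurations exist:
choose minimizers in $T\chi$ backwards, shift, and pass to a limit. No change
of finitely many pairs within $\cG$ lowers their action. In particular they
are stable, and we call the corresponding solutions calibrated too.

\begin{proposition}\label{prop:rotation}
For $|\lambda|\le\lambda_0$, the shift on calibrated configurations is
conjugate to the restriction of an orientation-preserving circle
homeomorphism to a proper closed invariant set. The symbol $-1$ has the same
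frequency $\alpha(\lambda)$ in all these configurations, and this frequency
is the rotation number. The function $\alpha$ is continuous, with
$\alpha(\lambda_0)=0$ and $\alpha(-\lambda_0)=1$.
\end{proposition}

\begin{proof}
Suppose that two calibrated configurations share an entry. Exchanging their
tails at this entry gives two configurations whose defects sum to zero. Both
are calibrated, so they define solutions. By uniqueness of solutions, the
original configurations coincide. A calibrated configuration is thus
determined by $p_0$, and the shift becomes a homeomorphism $f:p_0\mapsto p_1$
of a compact set $\Omega\subset J$.

For two distinct calibrated configurations we claim that
\[
q_0<\tilde q_0\ \Longrightarrow\ p_1<\tilde p_1,\qquad\qquad
p_0<\tilde p_0\text{ and }p_0\tilde p_0>0\ \Longrightarrow\ q_0<\tilde q_0 .
\]
Otherwise, exchange their tails from $p_1$ on in the first case, and from
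$q_0$ on in the second. All pairs remain in $\cG$, and by \eqref{eq:twist}
the defects have negative sum, which is impossible.

So $f$ is increasing on each of the sets $\Omega_\pm=\Omega\cap J_\pm$.
Moreover $f(\Omega_+)$ lies to the left of $f(\Omega_-)$, because $p_0>0$
forces $q_0<0$. Define $\tilde f=f$ on $\Omega_-$ and $\tilde f=f+2$ on
$\Omega_+$, and extend it by $\tilde f(p+2)=\tilde f(p)+2$. As
$J\subset(-1,1)$, this is an increasing bijection of $\Omega+2\Z$. Its affine
extension over the gaps lifts a homeomorphism of $\R/2\Z$. The rotation
number of this lift is the frequency of visits of any orbit to $\Omega_+$,
that is, the frequency of the symbol $-1$.

For a shift-invariant probability measure $\mu$ on $\cG^\Z$, the mean action
per period is $\bar c+\int e_0\dd\mu$. So $\mu$ minimizes the mean action
exactly when it is carried by calibrated configurations, and then
$\mu\{\sigma_0=-1\}=\alpha(\lambda)$. If $\lambda_j\to\lambda$, every weak
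limit of minimizing measures for $\lambda_j$ is minimizing for $\lambda$.
Since $\{\sigma_0=-1\}$ is open and closed, $\alpha$ is continuous.

Finally let $\lambda=\pm\lambda_0$. Replacing $(p_n,q_n)$ by $(-p_n,-q_n)$
affects three terms of the action. In their approximations \eqref{eq:fine},
the symbol $\sigma_n$ contributes $-4\lambda\kappa\sigma_n$ in total. If
$\lambda\sigma_n<0$, the replacement lowers the action by at least
$8\kappa\lambda_0-6\kappa\lambda_0>0$. Hence $\sigma_n=\sgn\lambda$ for all
$n$ in a calibrated configuration.
\end{proof}

\subsection{Selection among controlled trajectories}

Given an irrational $\alpha\in(0,1)$, choose $\lambda$ with
$\alpha(\lambda)=\alpha$, and put $c=\bar c/(2\pi)-c_M$. A circle
homeomorphism with irrational rotation number has a unique invariant
probability measure. Its support is the unique minimal set, and it is either
the circle or a Cantor set \cite[Chapter~11]{KH}. Here it lies in $\Omega$,
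so it is a Cantor set. The corresponding solutions form a Denjoy set
$\Lambda\subset K$, which is contained in the closure of every calibrated
orbit.

For a path with $(p_n,q_n)\in\cG$ and $p_{n+1}\in J$, set
\[
\Delta_n=\int_{2\pi n-\pi/2}^{2\pi n+3\pi/2}L\dd\theta
+\chi(p_n)-\chi(p_{n+1})-\bar c\ \ge e_n\ge0 .
\]
A path on $\R$ with all pairs in $\cG$ is a calibrated solution if and only
if all $\Delta_n$ vanish.

\begin{lemma}\label{lem:limit}
Suppose that $(p_n,q_n)\in\cG$ for all large $n$ and that $\Delta_n\to0$.
Then, for some $n_j\to\infty$, the translates $s(\cdot+4\pi n_j)$ converge
locally uniformly to a calibrated solution, and their derivatives converge
almost everywhere to its derivative.
\end{lemma}

\begin{proof}
The translates are locally bounded in $H^1$. A weak limit has its pairs in
$\cG$, and it satisfies $\Delta_n\le0$ by lower semicontinuity. So it is
calibrated, and the actions converge on each period. The $L^2$ norms of the
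derivatives then converge as well. Hence the convergence is strong in $H^1$
on each period, and we pass to a further subsequence.
\end{proof}

\begin{proof}[Proof of Theorem A]
For $\sigma=\pm$, let $K_\sigma\subset\Sph^3$ be the union of the arcs of $K$
over $I$ with symbol $\sigma$. These two compact sets are disjoint, since a
point of $\Sph^3$ determines its orbit. Choose disjoint open neighbourhoods
$U_\sigma$ of them such that $s\in J_{\pm\sigma}$ on
$U_\sigma\cap\{\theta=\pm\pi/2\}$. Choose an open neighbourhood $U$ of $K$,
relatively compact in $\{r>0\}$, with
$U\cap\{\theta\in I\}\subset U_+\cup U_-$. Assertion (i) follows from
Proposition~\ref{prop:stable}.

Consider any $\infty$-trajectory with direction in $U$. The direction is
continuous, so it stays in a single $U_\sigma$ during each passage over $I$.
Hence all the pairs of the trajectory lie in $\cG$. The functions $s$, $\xi$
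and $\log(|v|/r)$ are bounded on $U$. By \eqref{eq:gauge}, on any interval,
\begin{equation}\label{eq:increment}
\text{increment of }\log|v|=\sum\Delta_n+O(1),
\end{equation}
where the sum runs over the complete periods and $O(1)$ is uniform. This
gives (O1) and (O2).

If the trajectory is bounded on $[0,\infty)$, then $\theta\to\infty$ and
$\sum\Delta_n<\infty$. By Lemma~\ref{lem:limit}, the $\omega$-limit set of its
direction contains a dense subset of a calibrated orbit. Being closed, it
contains $\Lambda$. This proves (iii).

On $K'$, the integral of $\rho$ between successive returns to
$\{\theta=-\pi/2\}$ is $\Delta_0$ plus a continuous coboundary. Every
invariant measure therefore gives $\rho$ a nonnegative average. The average
is zero exactly when the measure is carried by calibrated orbits. There is
only one such probability measure, and its support is $\Lambda$. This proves
(ii).
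\end{proof}

% =================================================================
\section{Optimality for the full control problem}\label{sec:full}
% =================================================================

We keep the objects of Section~\ref{sec:denjoy}, now chosen so that $\Lambda$
has rotation number $\alpha/2$, and we view $\Lambda$ in the coordinates
$(\theta,s,\xi)$. The component of the drift along $b$ has no effect on
abnormal curves. We use it to replace the state constraint by a barrier.

\subsection{Forbidden arcs}

Call an arc over $I$ \emph{cheap} if its endpoints lie in $J$ and its action
is at most $3\delta_0$. Call it \emph{forbidden} if, in addition, its
endpoints have the same sign. Cheap arcs are bounded in $H^1$, so we can fix
$m$ such that they satisfy $|s|\le m-1$. By \eqref{eq:rough}, minimizers with
endpoints in $J$ are cheap. By symmetry, $|s|\le m-1$ on all calibrated
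solutions.

\begin{lemma}\label{lem:surgery}
Let a path on $[\theta_1,\theta_2]$ have no forbidden arc over any interval
$I+2\pi n$. Let $N$ be the number of intervals
$I+2\pi n\subset[\theta_1,\theta_2]$ with $(p_n,q_n)\notin\cG$. Then
\[
\int_{\theta_1}^{\theta_2}\Bigl(L-\frac{\bar c}{2\pi}\Bigr)\dd\theta\ge\eps N-C_1,
\]
where $C_1$ depends neither on the path nor on the interval.
\end{lemma}

\begin{proof}
As $L$ is bounded below, we may discard pieces of bounded length and assume
that the interval begins and ends with intervals $I+2\pi n$. Replace each
pair outside $\cG$ by $(-a_0,a_0)$, and join consecutive entries by
minimizers.

If $(p_n,q_n)\notin\cG$, the old action over $I+2\pi n$ is at least
$\delta_0-\eps$. Indeed, either an endpoint lies outside $J$ and
\eqref{eq:rough} applies, or the arc is not cheap. The new action there is at
most $\eps$. No entry has its value of $\bar\delta$ increased, so by
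\eqref{eq:rough} the action grows by at most $2\eps$ on each adjacent
half-turn. Elsewhere it does not grow. The total saving is at least
$(\delta_0-6\eps)N=\eps N$. The new path has nonnegative defects, so its
integral of $L-\bar c/(2\pi)$ is bounded below.
\end{proof}

\begin{lemma}\label{lem:wall}
There are a smooth function $\psi(\theta,s)$ and a constant $N_0>0$ such that
$F=N_0(\xi-\psi)$ has the following properties.
\begin{enumerate}
\item $|F|>1$ on $\Lambda\cap\{\theta\in I\}$.
\item Along every forbidden $C^1$ arc, $F$ takes a value greater than $1$ and
a value less than $-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cheap arcs are equicontinuous. So there are $s_0>0$ and short closed
intervals $I_-$, $I_+$ at the left and right ends of $I$ on which they all
satisfy $|s|\ge s_0$. By the $H^1$ bound, there is $\xi_0$ such that each
cheap $C^1$ arc has $|s'|\le\xi_0$ somewhere in $I_-$ and somewhere in $I_+$.

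For $\sigma=\pm$, let $Z_\sigma$ be the union of the arcs of $\Lambda$ over
$I$ with symbol $\sigma$ and of the two boxes
\[
\{\theta\in I_\pm,\quad s_0\le\pm\sigma s\le m-1,\quad|\xi|\le\xi_0\}.
\]
These sets are compact, and each forbidden $C^1$ arc meets both of them.

Over any point $(\theta,s)$, every value of $\xi$ in $Z_+$ exceeds every value
in $Z_-$. Indeed, over $I_-\cup I_+$ the two sets have disjoint projections.
Elsewhere we compare a minimizer from $J_-$ to $J_+$ with one from $J_+$ to
$J_-$. They meet transversally, and only once, since exchanging the pieces
between two meetings would give a minimizer with a corner. At the meeting
point the first has the larger slope.

By compactness, near each $(\theta,s)$ a constant strictly separates the
values of $\xi$ in $Z_-$ from those in $Z_+$. A partition of unity gives a
smooth $\psi$ with $\pm(\xi-\psi)>0$ on $Z_\pm$. It remains to take $N_0$
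large.
\end{proof}

\subsection{The polynomial drift}

In the cubic model the antipodal map exchanges the two half-turns, so an odd
field cannot obstruct only one of them. We therefore realize \eqref{eq:cL} in
another way. On $\{r>0\}$ write $w_1+iw_2=re^{i\varphi}$ and define the map
\[
\Theta(v)=(\theta,s,\xi)=\Bigl(2\varphi,\ \frac{x^2}{r^2}-m,\ \frac{xz}{r^2}\Bigr).
\]
Each of $\cos\theta,\sin\theta,s,\xi$ is a quadratic form in $v$ divided by
$r^2$, and $\cL$ has degree six in these four variables. Hence
$P=2r^{12}\cL\circ\Theta$ is a homogeneous polynomial of degree twelve. On
$\{r=0\}$ it equals $Mx^{12}$. Let $b=(0,0,0,1)$ and
\[
H_0=Pv+r^{12}(-w_2,w_1,z,0),\qquad H=|v|^{d-13}H_0+R\,b,
\]
where $R$ is a homogeneous polynomial of odd degree $d\ge13$, to be chosen.

The sets $\{r=0\}$ and $\{r>0\}$ are invariant under all controls. On the
second, a direct computation gives
\begin{equation}\label{eq:poly}
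\frac{d\theta}{d\tau}=2r^{12},\qquad s'=\xi,\qquad
\xi'=\frac{z^2}{2r^2}+\frac{x\,(R+\hat u)}{2r^{13}},\qquad
(\log r)'=\cL(\theta,s,\xi),
\end{equation}
where $\hat u=u/|v|^d$ and the right-hand sides are evaluated at the direction
$v/|v|$.

Let $\widetilde\Lambda=\Sph^3\cap\Theta^{-1}(\Lambda)\cap\{x>0\}$. By
Lemma~\ref{lem:chart}, whatever $R$ is, this set lies in $\{DE\ne0\}$ and is
invariant under $\widehat X_s$. It covers $\Lambda$ twice, with return map
$f^2$. The circle homeomorphisms $f$ and $f^2$ have the same unique minimal
set, so $\widetilde\Lambda$ is a Denjoy set of rotation number $\alpha$. The
part of $\Sph^3\cap\Theta^{-1}(\Lambda)$ in $\{x<0\}$ is $-\widetilde\Lambda$.

\begin{proof}[Proof of Theorem B]
\emph{Choice of $\eta$ and $R$.} Choose $\eta$ so that the singular control of
$H_0$ is at most $\eta-2$ in absolute value on $\widetilde\Lambda$. Let
\[
\Sigma_\pm=\Sph^3\cap\Theta^{-1}\{\theta\in I,\ |s|\le m-1,\ F=\pm1\}.
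\]
These are compact subsets of $\{rx\ne0\}$. For a constant $N_1$, prescribe
\[
R_0=0\text{ on }\widetilde\Lambda\cup(-\widetilde\Lambda),\qquad
R_0=\mp N_1\sgn x\text{ on }\Sigma_\pm,\qquad
R_0=N_1z\text{ on }\{r=0\}.
\]
This is a continuous odd function on a disjoint union of symmetric compact
sets. By the Stone--Weierstrass theorem, some polynomial differs from it by
less than $1$ there. Take its odd part and multiply the homogeneous
components by even powers of $|v|$. We obtain a homogeneous $R$ of odd degree
$d\ge13$ with $|R-R_0|<1$ on these sets. In particular $|u_s|<\eta$ on
$\widetilde\Lambda$.

For large $N_1$, two properties hold for all $|\hat u|\le\eta$. First,
\eqref{eq:poly} gives $\pm F'<0$ near $\Sigma_\pm$. Along a cheap arc of an
$\eta$-trajectory, $F$ therefore cannot leave $[-1,1]$ after vanishing. By
Lemma~\ref{lem:wall}(ii), $\eta$-trajectories have no forbidden arcs. Second,
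on the circle $\Sph^3\cap\{r=0\}$,
\[
\frac{d\log|v|}{d\tau}=Mx^{12}+z(R+\hat u)\ge Mx^{12}+N_1z^2-(\eta+1)|z|>0 .
\]
So there is a compact set $B\subset\Sph^3\cap\{r>0\}$ outside which
$d\log|v|/d\tau$ has a positive lower bound.

\emph{Optimality.} Consider an $\eta$-trajectory on a compact interval. Its
norm increases while its direction is outside $B$. Between the first and last
visits to $B$, the increment of $\log|v|$ is $\int(L-\bar c/(2\pi))+O(1)$, by
\eqref{eq:gauge}. Lemma~\ref{lem:surgery} bounds it below, which gives (O1).
Property (O2) holds because all $\Delta_n$ vanish on $\Lambda$.

Now let the trajectory be bounded on $[0,\infty)$. Since $d\log|v|/d\tau$ is
bounded below on $B$ and uniformly positive outside $B$, the direction spends
infinite time in $B$. Hence $r>0$ and $\theta\to\infty$. The integral of
$L-\bar c/(2\pi)$ up to the visits to $B$ is bounded above. By
Lemma~\ref{lem:surgery} only finitely many pairs lie outside $\cG$, and then
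the remaining $\Delta_n$ are summable.

Apply Lemma~\ref{lem:limit}. Translation by $4\pi$ in $\theta$ preserves
$\varphi$ modulo $2\pi$. The limit solution satisfies $s\ge1-m$. So, after
passing to a subsequence, $x$ has one fixed sign along the translates on each
compact interval, for large $j$. The $\omega$-limit set of the direction thus
contains a lift of a calibrated orbit. As $f^2$ has a unique minimal set, it
contains $\widetilde\Lambda$ or $-\widetilde\Lambda$. This is (O3).

Finally, a trajectory with periodic or constant direction cannot be bounded.
If it were, then $\theta\to\infty$, and the $\omega$-limit set of its
direction would meet each level of $\varphi$ in finitely many points. It
could not contain a Denjoy set.
\end{proof}

% =================================================================
\section{Restrictions on optimal abnormal sets}\label{sec:restrictions}
% =================================================================

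Let $H$ and $\Lambda$ be as in Theorem~C. Write $\bar v$ for the orthogonal
projection of $v$ on $b^\perp$, and now set $r=|\bar v|$ and
$\Pi(v)=\bar v/r\in\Sph^2$. Where $E\ne0$, the vectors $b,v,H$ are
independent. Near each point of $\Lambda$ there is thus an adapted chart in
which $(\theta,s)$ are positively oriented coordinates of $\Pi(v)$. In
particular $\Lambda$ contains no equilibrium.

By Lemma~\ref{lem:chart}, the trajectories in such a chart are described by
curves $s(\theta)$, with $(\log r)'=\cL$ and $\cL_{\xi\xi}\ne0$. The
normalized control is a continuous function of $(\theta,s,s',s'')$. Since
$|u_s|<\eta$ on $\Lambda$, every curve which is $C^2$-close to an arc of
$\Lambda$ is an $\eta$-trajectory with direction in $U$.

By the Gottschalk--Hedlund theorem \cite{GH}, a continuous function with
bounded integrals along a compact minimal flow is the derivative, along the
flow, of a continuous function. So (O2) provides $\chi\in C(\Lambda)$ such
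that $\log r-\chi$ is constant along the abnormal trajectories over $\Lambda$.
Consider an $\eta$-trajectory whose direction stays in $U$ and joins two
points of $\Lambda$. We call the increment of $\log r-\chi$ its \emph{excess}.

\begin{lemma}\label{lem:excess}
The excess is nonnegative.
\end{lemma}

\begin{proof}
Suppose that a trajectory from $\omega_1$ to $\omega_2$ has negative excess.
By minimality, the forward orbit of $\omega_2$ contains arcs arbitrarily
$C^2$-close to a fixed short arc of $\Lambda$ ending at $\omega_1$.
Interpolating between the two arcs with a fixed cutoff function, we join
$\omega_2$ to $\omega_1$ with arbitrarily small excess. The result is a loop
of directions along which $\log r$ decreases. By homogeneity it can be
repeated indefinitely, contradicting (O1).
\end{proof}

The next lemma adapts Mather's crossing argument \cite{Mather91} to bounded
controls.

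\begin{lemma}\label{lem:injective}
The restriction of $\Pi$ to $\Lambda$ is locally injective.
\end{lemma}

\begin{proof}
Otherwise, in some chart, there are arcs $\gamma_i^\pm$ of $\Lambda$ on an
interval $[-\theta_0,\theta_0]$, converging to one arc $\gamma$, which meet at
times $\theta_i\to0$ with slopes differing by $2t_i\ne0$. Write
$\gamma_i^\pm=\gamma_i\pm t_ij_i$. Then $t_i\to0$, and $j_i$ converges in
$C^2$ to the Jacobi field $j$ along $\gamma$ with $j(0)=0$ and $j'(0)=1$.

Let $Q$ be the second variation of $\int\cL$ at $\gamma$. The function
$k_0=j\sgn\theta$ satisfies $Q(k_0)=Q(j)$. It has a corner and
$\cL_{\xi\xi}\ne0$, so it is not a critical point of $Q$ for compactly
supported variations. Hence there is a smooth $k$, equal to $k_0$ near
$\pm\theta_0$, with $Q(k)<Q(j)$. Choose $k_i\to k$ in $C^2$ with $k_i=\pm j_i$
near $\pm\theta_0$.

For large $i$, the curves $\gamma_i\pm t_ik_i$ are $\eta$-trajectories with
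direction in $U$, leading from $\gamma_i^\mp$ to $\gamma_i^\pm$. The arcs
$\gamma_i^\pm$ have zero excess. By Taylor's formula at $\gamma_i$, the
excesses of the two new curves sum to $t_i^2\bigl(Q(k)-Q(j)+o(1)\bigr)<0$.
This contradicts Lemma~\ref{lem:excess}.
\end{proof}

\begin{proof}[Proof of Theorem C]
(i) By Lemma~\ref{lem:injective}, the coordinate $s$ embeds a small compact
local section $\Lambda\cap\{\theta=0\}$ in $\R$. Suppose that its image
contains an interval. Flowing this interval gives a $2$-cell in $\Lambda$.
The cell has open projection, by invariance of domain, and so it is open in
$\Lambda$ by local injectivity. By minimality, $\Lambda$ is then a closed
connected surface, and $\Pi|_\Lambda$ is a covering of $\Sph^2$. Thus
$\Lambda$ is a sphere with a flow without equilibria, which is impossible.

The local section is therefore totally disconnected. Choose a nonempty
compact, relatively open subset $X$ of it, away from the boundary of the
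chosen neighbourhood. By minimality $X$ is a global cross-section, with
continuous return time, and its return map $f$ is a minimal homeomorphism. So
$X$ is finite or a Cantor set. Nearby orbit segments have disjoint
projections in each chart, by Lemma~\ref{lem:injective}, and hence keep their
left-right order on the oriented sphere. It follows that $f$ is locally
increasing on $X\subset\R$.

Call a set of the form $X\cap[s_1,s_2]$ a \emph{block} if it is open in $X$.
Every open and closed subset of $X$ is a finite union of blocks. Hence $X$ has
arbitrarily fine finite partitions $\mathcal P$ into blocks, each of which $f$
maps increasingly onto a block. If $\mathcal Q$ is a partition into blocks,
then so is $\mathcal P\vee f^{-1}\mathcal Q$, and it has at most
$\#\mathcal P+\#\mathcal Q$ elements. Therefore
$\bigvee_{i=0}^{n-1}f^{-i}\mathcal P$ has at most $n\,\#\mathcal P$ elements.
So $f$ has zero entropy, and so does its suspension $\Lambda$.

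(ii) Suppose that $v$ and $v+z_0b$, with $z_0\ne0$, have directions
$\omega,\tilde\omega\in\Lambda$. The segment between them lies in the open
cone over $U$. Consider the broken path which arrives at $v$ along its
abnormal arc, jumps along the segment, and leaves along the abnormal arc
through $v+z_0b$.

Lemma~\ref{lem:excess} applies to this path and to its small perturbations.
Indeed, the jump is a limit of trajectories with large controls on short
intervals, and the resulting small error can be corrected in the chart at
$\tilde\omega$. The excess of the broken path is
$\chi(\omega)-\chi(\tilde\omega)$. Exchanging the roles of the two points
shows that it is zero. Hence the first variation of the excess vanishes when
the corner is moved in $\Sph^2$. This means that the covector
\[
\varpi=d\log r-\cL_\xi\,ds-(\cL-\xi\cL_\xi)\,d\theta
\]
is the same at $v$ and at $v+z_0b$.

By the formulas in the proof of Lemma~\ref{lem:chart}, $\varpi$ is nonzero and
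annihilates $b,H,A$ at both points. The polynomial
$z\mapsto\langle\varpi,H(v+zb)\rangle$ has degree at most three and double
zeros at $0$ and $z_0$, so it vanishes identically. Then $\varpi$ annihilates
$C(v)$ as well, contradicting $D(v)\ne0$.

Thus $\Pi$ embeds $\Lambda$ in $\Sph^2$. A flow on a nonempty compact subset
of $\Sph^2$ has a periodic or stationary orbit; for this form of the
Poincar\'e--Bendixson theorem see \cite[Corollary~2.5]{BochiMorris}. By
minimality, $\Lambda$ is a periodic orbit.
\end{proof}

% =================================================================
\section{Perspectives}\label{sec:perspectives}
% =================================================================

Theorem~A has a cubic drift and a state constraint. Theorem~B has no state
constraint, but its degree comes from an approximation argument and is not
explicit. We do not know whether Theorem~B holds with $d=3$. Our barrier
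cannot be used for \eqref{eq:H}, because its antipodal image would obstruct
the half-turn on which both choices of sign must remain free.

Theorem~C allows return maps that exchange any finite number of blocks,
whereas the cubic examples exchange two. It would be interesting to know which
exchanges occur in a given degree.

The exclusion of tori is particular to dimension four. In $\R^5$, take
$\dot y=|y|^2Sy+z^2y$ and $\dot z=u$, where $S$ is a skew-symmetric
$4\times4$ matrix with incommensurable frequencies. Then $|y|$ never
decreases, and the abnormal trajectories with $z=0$ fill invariant tori.

\begin{thebibliography}{99}

\bibitem{AB}
Z.~Artstein and I.~Bright,
Periodic optimization suffices for infinite horizon planar optimal control,
\emph{SIAM J. Control Optim.} \textbf{48} (2010), 4963--4986.

\bibitem{AL}
S.~Aubry and P.~Y.~Le Daeron,
The discrete Frenkel--Kontorova model and its extensions~I,
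\emph{Physica D} \textbf{8} (1983), 381--422.

\bibitem{BochiMorris}
J.~Bochi and I.~D.~Morris,
A Poincar\'e--Bendixson theorem for Bebutov shifts and applications to
switched systems, arXiv:2601.05863, 2026.

\bibitem{BolotinMacKay}
S.~Bolotin and R.~MacKay,
Multibump orbits near the anti-integrable limit for Lagrangian systems,
\emph{Nonlinearity} \textbf{10} (1997), 1015--1029.

\bibitem{BC}
B.~Bonnard and M.~Chyba,
\emph{Singular Trajectories and their Role in Control Theory},
Springer, Berlin, 2003.

\bibitem{BM}
B.~Bonnard and C.~Mendico,
Singular Aubry--Mather sets for a homogeneous single-input control system,
arXiv:2610.24145, 2026.

\bibitem{BouschMairesse}
T.~Bousch and J.~Mairesse,
Asymptotic height optimization for topical IFS, Tetris heaps, and the
finiteness conjecture,
\emph{J. Amer. Math. Soc.} \textbf{15} (2002), 77--111.

\bibitem{BH}
R.~L.~Bryant and L.~Hsu,
Rigidity of integral curves of rank 2 distributions,
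\emph{Invent. Math.} \textbf{114} (1993), 435--461.

\bibitem{CD}
W.~Chou and R.~J.~Duffin,
An additive eigenvalue problem of physics related to linear programming,
\emph{Adv. in Appl. Math.} \textbf{8} (1987), 486--498.

\bibitem{GH}
W.~H.~Gottschalk and G.~A.~Hedlund,
\emph{Topological Dynamics}, AMS, Providence, RI, 1955.

\bibitem{KH}
A.~Katok and B.~Hasselblatt,
\emph{Introduction to the Modern Theory of Dynamical Systems},
Cambridge University Press, Cambridge, 1995.

\bibitem{Mather82}
J.~N.~Mather,
Existence of quasi-periodic orbits for twist homeomorphisms of the annulus,
\emph{Topology} \textbf{21} (1982), 457--467.

\bibitem{Mather91}
J.~N.~Mather,
Action minimizing invariant measures for positive definite Lagrangian systems,
\emph{Math. Z.} \textbf{207} (1991), 169--207.

\bibitem{MM}
L.~Modica and S.~Mortola,
Un esempio di $\Gamma^-$-convergenza,
\emph{Boll. Un. Mat. Ital. B} \textbf{14} (1977), 285--299.

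\bibitem{Morris}
I.~D.~Morris,
Stability with respect to periodic switching laws does not imply global
stability under arbitrary switching, arXiv:2510.08074, 2025.

\end{thebibliography}
\end{document}
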